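# The Value of Randomness for Lifelong Learning in Costly Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner that pays for every feature evaluation saves by stopping as soon as some hypothesis fits the data. By stopping, it can miss the shared structure that would have made later tasks cheap. We ask whether random choices help resolve this conflict. We work in the agnostic model of Balcan, Blum and Nagarajan, where $m$ tasks built from $K$ unknown metafeatures are mixed with $r$ arbitrary tasks, and each task has $S$ examples over $N$ features. For decision trees of constant depth, their upper and lower bounds are a polynomial factor apart.

We show that this gap is exactly the value of randomness. Up to the trivial cap $SmN$, the optimal number of evaluations on the related tasks is $\Theta(S(KN+Km+\sqrt{rKNm}))$ for deterministic learners and $\Theta(SK(N+m+r))$ for randomized learners. Our randomized learner is efficient and does not need to know $K$, $m$ or $r$. Logarithmically many random bits, drawn once for the whole lifetime, are necessary and sufficient for its rate. For monomials and polynomials, we obtain the same dependence on $r$ with no randomness.

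## 1 Introduction

Suppose that a hospital fits one diagnostic model after another and pays for every test it runs on a training case. If the models share components, the early ones reveal which tests are worth running for the later ones. Balcan, Blum and Nagarajan [1] formalized this as lifelong learning in costly feature spaces. Their targets are assembled from $K$ unknown parts, called *metafeatures*, and their learner pays for each cell it reads in an $S\times N$ training matrix.

In their agnostic model, $r$ arbitrary "bad" tasks are mixed in with the $m$ related "good" ones, and the aim is to keep the good tasks cheap. For trees of constant depth, they give a deterministic protocol of cost $O(S(KN+Km+\sqrt{rKNm}))$. Their lower bound, which ignores $S$, amounts to $\Omega(\min\{mN,K(N+m+r)\})$.

We ask: **does a feature-efficient lifelong learner need to flip coins?** The reason to suspect so is that a frugal learner does not always find out what the target was. A tree assembled from the remains of bad tasks can happen to fit a good task. We call such a tree an *impostor*. It is a valid answer, but it teaches the learner nothing about the metafeatures. The learner must therefore sometimes keep reading after it has succeeded. If it does so predictably, the adversary can place bad tasks at exactly those moments.

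The answer is yes, and it accounts for the whole gap in [1]. The upper bound there is optimal for deterministic learners, and the lower bound, multiplied by $S$, is optimal for randomized learners. For example, when $m=r=N$ and $K=2$, the two optimal costs are $\Theta(SN^{3/2})$ and $\Theta(SN)$. Randomness helps precisely when $K\max\{N/m,\,m/N\}\ll r\ll mN/K$.

In Section 3, we give the randomized protocol. It keeps a self-organizing list and audits its own successes at randomly chosen depths of that list. We also show that $O(\log (NS))$ random bits suffice for a lifetime of any length. In Section 4, we turn to monomials and polynomials, where impostors do not occur and a deterministic protocol does as well. In Section 5, we prove lower bounds for every number of random bits. Tables 1 and 2 summarize the results.

| Learner | Upper bound | Lower bound (Theorem 6) |
|---|---|---|
| Deterministic | $KN+Km+\sqrt{rKNm}$, from [1] | $KN+Km+\sqrt{rKNm}$ |
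| Randomized | $K(N+m+r)$, Theorem 1 | $K(N+m+r)$ |
| $b$ random bits | $K(N+m+r)$ for some $b=O(\log (NS))$, Theorem 4 | $K(N+m+r)+\sqrt{rKNm/2^b}$ |

*Table 1: Trees of constant depth. Every bound is to be capped at $mN$ and multiplied by $S$, and holds up to constants.*

| Targets | Feature evaluations on good tasks | Learner |
|---|---|---|
| Trees of depth $d$ | $O(S(KN+Kd(m+r)))$ | Randomized |
| Monomials of degree $d$ | $O(SK(N+m+r)+md)$ | Deterministic |
| Polynomials of degree $d$ with $t$ terms | $O(S(K(N+m+r)+mtd))$ | Deterministic |

*Table 2: Upper bounds for the target classes of [1].*

### 1.1 Related Work

The model and the class-specific subroutines come from [1]. We know of no later work that narrows its agnostic gap. Other theoretical work on lifelong representation learning [2, 4, 11] mainly counts examples rather than feature evaluations.

Our protocols build on self-organizing lists. Sleator and Tarjan [10] used potentials to analyze moving an accessed item to the front, or a fixed fraction of the way there. Bentley et al. [3] charged an access to the time since the previous one. Online min-sum set cover [7, 8] allows several items to satisfy a request, but it compares the cost of all requests with that of a benchmark ordering. Here we must protect an unknown subset of the requests, which may be a vanishing fraction of them. Buying feedback at random times is familiar from label-efficient prediction [5].

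The closest analogue of our separation is due to Chase and Mehalel [6]. In online classification with apple-tasting feedback, with $T$ rounds of which $k$ are exceptions, they obtain mistake bounds of about $\sqrt{kT}$ for deterministic learners and $k+\sqrt T$ for randomized ones. Their feedback and cost differ from ours, and we do not use their results. Our reduction of the number of random bits uses Newman's sampling argument [9].

## 2 Preliminaries

Tasks arrive one at a time. Each has a sample of at most $S$ labeled examples over $N$ features, which is accessible only while that task is current. Labels are free, and a cell of the sample costs 1 the first time it is read. Learning *from scratch* reads every cell and recovers the task's target. The following two setups are taken from [1].

**Problem Setup 1 (decision trees).** Features are Boolean. We are given a gain function, with ties broken toward the smallest index, and bounds $d$ and $s$.

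1. The *target* of a sample is the tree grown from the root by splitting each impure node on the feature of highest gain among those not used by its ancestors. Every target has depth at most $d$ and at most $s$ internal nodes.
2. A hypothesis is *acceptable* if it is a tree that obeys these two bounds and is consistent with the sample.
3. A metafeature is a tree in which some leaves may be unlabeled. A set $\mathcal F$ of metafeatures *expresses* the trees obtained from one of its members by repeatedly attaching members at unlabeled leaves and labeling the leaves that remain.

**Problem Setup 2 (agnostic streams).**

1. A stream has at most $m$ *good* tasks, whose targets are expressed by one set $\mathcal F$ of at most $K$ metafeatures. It also has at most $r$ *bad* tasks, whose targets are arbitrary members of the class. The learner is not told $\mathcal F$ or which tasks are good.
2. The learner's *cost* is its expected number of feature evaluations on the good tasks.

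The stream is fixed before any coins are flipped. Like the protocols of [1], a learner must return an acceptable hypothesis on every task, however the tasks are related. A *$b$-bit learner* is a uniform choice among $2^b$ deterministic learners.

As in [1], we use two subroutines. UseRep tries to learn cheaply from a stored representation, and ImproveRep extracts something worth storing. For us, a representation is a finite set $R$ of *entries*, and we write $R+a$ for $R\cup\{a\}$. We need only the following properties.

**Definition 1.** Let $w\ge1$ and $e>0$. Deterministic routines UseRep and ImproveRep form a *$(w,e)$-pair* if the following hold.

1. UseRep$(R)$ reads at most $S(w|R|+e)$ cells of the current sample. It either fails or returns an acceptable hypothesis.
2. Given a hypothesis $g$, ImproveRep$(R,g)$ returns an entry without reading any cells.
3. For every $\mathcal F$ of size at most $K$, there is a monotone submodular function $\kappa$ from representations to $\{0,\dots,K\}$ with the following property. If $\mathcal F$ expresses the current target $g$ and UseRep$(R)$ does not return $g$, then $a=\text{ImproveRep}(R,g)$ satisfies $\kappa(R+a)>\kappa(R)$.

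The pair is *exact* if UseRep never returns a hypothesis other than the target.

Submodularity means that $\kappa(R+a)-\kappa(R)$ does not increase as $R$ grows. The function $\kappa$ measures how much of $\mathcal F$ has been captured, and it appears only in the analysis.

## 3 Decision Trees

The baseline from [1] lets the representation grow to a tuned size and then erases it (see Appendix A). In this section we prove a stronger guarantee that requires no tuning.

**Theorem 1.** *For any $(w,e)$-pair, Algorithm 1 has cost*
$$O\big(S(KN+wK(m+r)+em)\big)$$
*without being given $K$, $m$ or $r$. For decision trees of depth $d$, it runs in polynomial time and has cost $O(S(KN+Kd(m+r)))$.*

For intuition, take the targets to be single features, and suppose first that only one feature fits each sample. We could then search a list of features in order and move the successful one to the front. Each task pushes each of the $K$ useful features back by at most one place, so the good tasks examine $O(K(N+m+r))$ features in all.

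Impostors break this argument. The search may stop at position $j$ while the target sits at a position $J\gg j$, from which it is never promoted. We therefore *audit*, which means occasionally searching further after a success. Auditing to depth $J$ with probability $j/J$ would cost about $j$ at each of $\log N$ scales, so we damp this probability by $\sqrt{J/N}$. Promotions from depth $J$ then become rarer by that factor. However, insertions ahead of depth $J$ become rarer by the same factor, and the two effects cancel.

Formally, let $J_0=4\lceil e/w\rceil$. The *levels* are $J_0,2J_0,4J_0,\dots,M$, where $M$ is the first of these numbers with $wM\ge N$. The learner keeps a list of $M$ entries, initially arbitrary, and $R_i$ denotes the set of the first $i$ of them. To *run level $J$* means to call UseRep$(R_J)$ if $J<M$, and to learn from scratch if $J=M$. Either way, this costs at most $2SwJ$.

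> **Algorithm 1: Search and audit.** For each task:
>
> 1. Run the levels in increasing order until one succeeds. Call that level $j$. Its hypothesis is the answer for this task.
> 2. Choose at most one level to audit, choosing each level $J\ge j$ with probability $p_J=\dfrac{j}{4\sqrt{JM}}$.
> 3. If level $J$ was chosen, run it. If it returns a hypothesis $\tilde g$, insert ImproveRep$(R_{J/2},\tilde g)$ directly after position $J/4$ and drop the last entry of the list.

Set $p_J=0$ for $J<j$. Sums over $J$ will always range over levels. Since the levels double,
$$p_J\le \tfrac14\sqrt{J/M}\qquad\text{and}\qquad \sum_{J\le x}\sqrt J\le4\sqrt x .\tag{1}$$
In particular $\sum_J p_J\le1$, so Step 2 is well defined.

Fix $\mathcal F$ and its function $\kappa$. For weights $\phi_1\ge\dots\ge\phi_M>0$, define
$$\Psi=\sum_{i=1}^M\phi_i\,\big(K-\kappa(R_i)\big),\qquad \delta_i=\kappa(R_i)-\kappa(R_{i-1}).$$
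The $\delta_i$ are nonnegative and sum to at most $K$. The theorem rests on two lemmas, which we prove after it.

**Lemma 2.** *Inserting an entry $a$ after position $q$ and dropping the last entry increases $\Psi$ by at most $\sum_{i>q}\phi_i\delta_i$. If $\kappa(R_k+a)>\kappa(R_k)$ for some $q<k\le M$, this bound can be lowered by $(k-q)\phi_k$.*

**Lemma 3.** *Decision trees of depth $d$ have a polynomial-time $(2d,d)$-pair.*

**Proof of Theorem 1.** If $M=J_0$, each task costs at most $SN\le SwJ_0\le4S(e+w)$ and we are done. So assume $M>J_0$, which gives $wM<2N$. Take $\phi_i=\sqrt{M/i}$. Then $0\le\Psi\le2KM$ at all times.

Consider one task and condition on the past, so that the list and the level $j$ are fixed.

*Cost.* Step 1 costs at most $4Swj$. By (1), the expected cost of the audit is at most
$$\sum_J p_J\cdot2SwJ\le\frac{Swj}{2\sqrt M}\sum_{J\le M}\sqrt J\le2Swj .$$
The task therefore costs at most $6Swj$ in expectation.

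*Displacement.* An audit of level $J$ affects position $i$ only if $J<4i$. By (1), such an audit has probability at most $2\sqrt{i/M}=2/\phi_i$. The first bound of Lemma 2 thus has expectation at most $2\sum_i\delta_i\le2K$, whether the task is good or bad.

*Progress.* Suppose that the task is good, with target $g$, and that $j>J_0$. Let $J^*$ be the smallest level that would return $g$ itself. It exists because level $M$ returns $g$, and $J^*\ge j$. Level $J^*/2$ does not return $g$. By Definition 1, an audit of level $J^*$ therefore inserts an entry that increases $\kappa(R_{J^*/2})$. Apply Lemma 2 with $q=J^*/4$ and $k=J^*/2$. In expectation, the bound on the change in $\Psi$ is lowered by at least
$$\frac{j}{4\sqrt{J^*M}}\cdot\frac{J^*}{4}\sqrt{\frac{2M}{J^*}}=\frac{\sqrt2\,j}{16}\ge\frac j{12}.$$

Hence the expected change in $\Psi$ is at most $2K$ on a bad task, and at most $2K-(j-J_0)/12$ on a good task. Summing over the stream gives
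$$\mathbb E\sum_{\text{good tasks}}(j-J_0)\le24K(M+m+r).$$
The cost is thus at most $6Sw\big(mJ_0+24K(M+m+r)\big)$. The general bound follows from $wJ_0\le4(e+w)$ and $wM<2N$. Lemma 3 gives the bound for trees. ∎

The algorithm does not depend on $\mathcal F$, and the proof allows any initial list. The guarantee therefore holds for every set of metafeatures on every interval of the stream, with $m$ and $r$ counted inside that interval. In particular, one learner serves several interleaved families of tasks, as well as families that change over time.

**Proof of Lemma 2.** The sets $R_i$ with $i\le q$ do not change. For $i>q$, the set $R_i$ becomes $R_{i-1}+a$. The change in $\Psi$ is therefore exactly
$$\sum_{i>q}\phi_i\delta_i-\sum_{i>q}\phi_i\big(\kappa(R_{i-1}+a)-\kappa(R_{i-1})\big).$$
Every term of the second sum is nonnegative by monotonicity. If $\kappa(R_k+a)>\kappa(R_k)$, then by submodularity each term with $q<i\le k$ is at least $\phi_i\ge\phi_k$. ∎

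**Proof of Lemma 3.** We adapt Algorithms 2 and 3 of [1] and their analysis. An entry is a set of at most $d$ trees, and a tree is *stored* if it belongs to an entry of $R$.

Let $u$ be a node of some tree, and let $v$ be $u$ or an ancestor of $u$. Lay a stored tree over it with its root at $v$. We say that the stored tree *proposes* feature $x$ at $u$ if it agrees with the path from $v$ down to the parent of $u$ and has $x$ at $u$.

UseRep grows a tree greedily, but at each impure node it considers only the proposed features not used by an ancestor. It fails if there are none, or if a split would violate the depth or size bound. Any tree it returns is acceptable.

To bound its cost, fix an example and the path it follows. With $v=u$, a stored tree proposes only its root feature. With $v\ne u$, the node $v$ must carry that root feature, so there is at most one choice of $v$ on the path. The proposals made from this $v$ end with the first one that the path does not adopt. Each stored tree thus proposes at most two features that are off the path, and at most $2d|R|+d$ features of the example are read.

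ImproveRep$(R,g)$ looks for an internal node $u$ of $g$ whose feature is not proposed at $u$. It returns the subtrees of $g$ rooted at $u$ and at its ancestors, or the empty entry if there is no such node.

Let $\kappa(R)$ count the members of $\mathcal F$ that are prunings of stored trees, ignoring leaf labels. This is a coverage function, so it is monotone and submodular. Now let $\mathcal F$ express the target $g$. If every internal node of $g$ has its feature proposed, then UseRep returns $g$, by induction down the tree. Otherwise, the node $u$ found by ImproveRep is internal to a copy of some $f\in\mathcal F$, rooted at $u$ or at an ancestor $v$. No stored tree has $f$ as a pruning, since such a tree would propose the feature of $u$. The new entry contains the subtree at the root of this copy, which does have $f$ as a pruning. Hence $\kappa$ increases. ∎

### 3.1 Using Few Random Bits

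Algorithm 1 flips coins on every task. The following nonconstructive result shows that one short seed is enough.

**Theorem 4.** *For decision trees of depth $d$, there is a $b$-bit learner with $b=\log_2(SN^4)+O(1)$ whose cost is $O(S(KN+Kd(m+r)))$ for all $K$, $m$ and $r$.*

**Proof.** Restart Algorithm 1 after every $N$ tasks. Applying Theorem 1 to each block preserves the bound, because $KN\lceil(m+r)/N\rceil\le KN+K(m+r)$.

Let $\omega$ denote the coins for one block. For a sequence $\sigma$ of at most $N$ samples, let $X(\sigma,\omega)\in[0,SN]$ be the number of evaluations made on the last sample. There are $2^{O(SN^2)}$ such sequences. Draw $\omega_1,\dots,\omega_B$ independently. By Hoeffding's inequality, for each $\sigma$,
$$\Pr\Big[\frac1B\sum_{i=1}^B X(\sigma,\omega_i)>\mathbb E_\omega X(\sigma,\omega)+S\Big]\le\exp(-2B/N^2).$$
For a suitable power of two $B=O(SN^4)$, some choice of $\omega_1,\dots,\omega_B$ avoids all these events. Fix that choice. The learner draws $i$ once and uses $\omega_i$ in every block. This adds at most $S$ to the expected cost of each task. ∎

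## 4 Monomials and Polynomials

Audits are needed only because of impostors. With an exact pair we can dispense with them.

In the algebraic models of [1], a target is a monomial or a polynomial with at most $t$ terms, of degree at most $d$. A set $\mathcal F$ of $K$ exponent vectors expresses a target if all of the target's exponent vectors lie in $\operatorname{span}\mathcal F$. The only acceptable hypothesis is the target itself.

We use the following guarantee from [1, Lemmas 7 and 9]. Given $k$ linearly independent vectors, their UseRep returns the target whenever its exponent vectors lie in the span of those vectors, and it never returns anything else. It reads at most $Sk+d$ cells for a monomial and at most $S(k+td)$ cells for a polynomial.

We inherit the conditions of those lemmas. For monomials, the features are independent, have densities supported on $[1,2]$, and have $\operatorname{Var}(\log x_i)$ bounded below by a constant. We work on the event that all exponent estimates on all tasks are correct, which has probability $1-\delta$ for $S=\mathrm{poly}(d)\log(N(m+r)/\delta)$. For polynomials, the distributions are known continuous product distributions, and correlations are taken to be exact.

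**Theorem 5.** *For an exact $(w,e)$-pair, a deterministic learner achieves the bound of Theorem 1 without being given $K$, $m$ or $r$. Under the conditions above, its cost is $O(SK(N+m+r)+md)$ for monomials and $O(S(K(N+m+r)+mtd))$ for polynomials.*

**Proof.** As before, assume $M>J_0$. Run Step 1 of Algorithm 1, which by exactness returns the target $g$. If $j>J_0$, insert ImproveRep$(R_{j/2},g)$ at the front and drop the last entry.

Take all $\phi_i=1$, so that $0\le\Psi\le KM$. By Lemma 2 with $q=0$, every task increases $\Psi$ by at most $K$. On a good task with $j>J_0$, level $j/2$ failed, so the increase is at most $K-j/2$. Hence $\sum_{\text{good}}(j-J_0)\le2K(M+m+r)$. Each task costs at most $4Swj$, and the general bound follows.

For the two applications, let an entry be a single exponent vector. UseRep$(R)$ runs the routine of [1] on a basis of $\operatorname{span}R$. ImproveRep$(R,g)$ returns an exponent vector of $g$ outside $\operatorname{span}R$, or zero if there is none. The function $\kappa(R)=\operatorname{rank}(R\cap\operatorname{span}\mathcal F)$ is monotone, submodular and at most $K$. If UseRep fails on a good task, the new entry lies in $\operatorname{span}\mathcal F\setminus\operatorname{span}R$, so $\kappa$ increases. This gives exact pairs with $(w,e)=(1,d/S)$ and $(w,e)=(1,td)$, respectively. ∎

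## 5 Lower Bounds

We now return to trees. The following bounds hold even if the learner knows $K$, $m$ and $r$ and has unlimited computation. Deterministic learners are the case $b=0$.

**Theorem 6.** *Let the gain function be information gain, and let $2\le K\le N/4$, $1\le d\le N/2$, $s\ge d$ and $S>2d$.*

*(a) Every learner has cost $\Omega\big(S\min\{mN,\ K(N+m+r)\}\big)$ on some stream.*

*(b) Every $b$-bit learner has cost $\Omega\big(S\min\{mN,\ K(N+m+r)+\sqrt{rKNm/2^b}\}\big)$ on some stream.*

In particular, when $m=r\ge N$, a learner needs $\log_2(N/K)-O(1)$ bits to reach the cost $O(SK(N+m+r))$.

The idea for (b) is to pose tasks that are each solved by one feature from a pool of size $c$. If the learner often looks outside the pool, we place $K-1$ pool features in $\mathcal F$, and it pays for those audits. If it rarely looks outside, we plant one outside feature wherever the learner would not notice. Those tasks all become good, and the learner pays for searching the pool on each of them.

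**The tasks.** Let $\ell=S-d$ and $n=\lfloor N/4\rfloor$, so that $\ell\ge\max\{2,S/2\}$ and $n\ge\max\{K,N/8\}$. Set aside $d-1$ features $z_1,\dots,z_{d-1}$, and call the others *test columns*. A sample has three kinds of rows.

- One positive row has every $z_i=0$ and every test column equal to 1.
- For each $i<d$, one negative row differs from the positive row only in having $z_i=1$.
- There are $\ell$ further negative rows, all with every $z_i=0$. On these rows, a test column is either all zero, in which case it is *clean*, or has a single 1, called its *flaw*.

At least one test column must be clean. Hiding a single 1 in each column is the standard hard instance for AND–OR query problems. Let $g_y$ be the decision list that tests $y,z_1,\dots,z_{d-1}$ in this order and computes $y\wedge\bar z_1\wedge\dots\wedge\bar z_{d-1}$.

**Lemma 7.** *The target of such a sample is $g_y$, where $y$ is the first clean column. In every acceptable tree, the path of the positive row tests exactly one test column, and that column is clean.*

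Call the first $n$ test columns *hidden*. For $2\le c\le n$, call the next $c$ test columns the *pool*. A *pool task* has exactly one clean column, and that column lies in the pool. The learner *finds* a flaw when it reads the flaw's cell.

**Lemma 8.** *For every learner and every $2\le c\le n$, there is an arbitrarily long sequence of pool tasks on which*
$$C_\tau\ge\frac\ell2\Big(\frac c4+Z_\tau\Big)\quad\text{for every task }\tau.$$
*Here $C_\tau$ is the expected number of evaluations on task $\tau$, and $Z_\tau$ is the expected number of flaws found in its hidden columns.*

**Proof of Theorem 6.** (a) First take $c=K$ and $m$ tasks from Lemma 8. By Lemma 7, the $K$ trees $g_y$ with $y$ in the pool express all their targets. Declaring every task good gives cost at least $\ell Km/8$.

Next take $c=n$ and $r+\min\{m,K\}$ tasks. Let $\mathcal F$ consist of $g_y$ for the $K$ pool columns that are clean most often. These account for at least $\min\{m,K\}$ tasks, and also for at least $Kr/n$ tasks. Declare all of them good, or $m$ of them if there are more. At most $r$ tasks remain, and the cost is at least
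$$\frac{\ell n}8\min\big\{m,\ \max\{K,Kr/n\}\big\}=\Omega\big(S\min\{mN,\ K(N+r)\}\big).$$
The larger of these two bounds proves (a).

(b) Let $c^*=\sqrt{rKN/(2^bm)}$, so that the additional term in (b) equals $mc^*$. If $c^*<K$, then (a) already implies (b). Otherwise put $c=\min\{\lfloor c^*\rfloor,n\}\ge K$. Given (a), it suffices to force a cost of $\Omega(Smc)$.

Take $m+r$ tasks from Lemma 8. Say that a hidden column is *exposed* in task $\tau$ if at least one of the learner's $2^b$ runs finds its flaw there. The number $E_\tau$ of exposed columns satisfies $E_\tau\le n$ and $E_\tau\le2^bZ_\tau$. Keep only the longest prefix of the sequence for which
$$\sum_\tau E_\tau<(r+1)n .$$
By averaging, some hidden column $h$ is exposed in at most $r$ tasks of this prefix.

Erase the flaw of $h$ in every task where $h$ is not exposed. No run reads an altered cell, so all runs and all costs stay the same. Hidden columns precede the pool, so by Lemma 7 every altered task now has target $g_h$.

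Group the tasks by their clean pool column. Let $Y$ consist of the $K-1$ pool columns whose groups have the largest total cost, and set
$$\mathcal F=\{g_h\}\cup\{g_y:y\in Y\}.$$
This set expresses the targets of all but at most $r$ tasks. There are two cases.

*Case 1: $\mathcal F$ expresses the targets of at least $m$ tasks.* Declare exactly $m$ of them good. At most $r$ tasks remain, and the cost is at least $m\ell c/8$.

*Case 2: $\mathcal F$ expresses the targets of fewer than $m$ tasks.* Declare all of them good. The prefix then has fewer than $m+r$ tasks, so adding the next task would have violated its defining inequality. That task exposes at most $n$ columns, so $\sum_\tau E_\tau\ge rn$ on the prefix. By Lemma 8, $\sum_\tau C_\tau\ge\ell rn/2^{b+1}$. The groups in $Y$ are good and carry at least a $(K-1)/c$ share of this total. The cost is therefore at least
$$\frac{K-1}{c}\cdot\frac{\ell rn}{2^{b+1}}=\Omega\Big(\frac{Sm(c^*)^2}{c}\Big)=\Omega(Smc).\qquad∎$$

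**Proof of Lemma 7.** Consider a node that contains the positive row, and a split that leaves $a$ negative rows on the same side as that row. The other side is pure, so the remaining entropy is proportional to $(a+1)\log(a+1)-a\log a$, which increases with $a$. Information gain therefore selects a feature that separates the most negative rows from the positive one.

At the root, a clean column separates $\ell\ge2$ rows, a flawed column separates $\ell-1$, and each $z_i$ separates one. So the first clean column is chosen. After that, only the $z_i$ separate any rows, and they are chosen in order. The target is $g_y$.

In a consistent tree, the path of the positive row must separate it from every negative row. It must therefore test all $d-1$ features $z_i$. These separate none of the last $\ell$ rows. The depth bound permits one more test, which must separate all of those rows and hence must be a clean column. ∎

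**Proof of Lemma 8.** Suppose that the earlier tasks have been chosen, and fix the learner's coins. Generate the next task as follows. Give every test column a flaw in an independent uniformly random row among the last $\ell$. Then erase the flaw of a uniformly random pool column $y$.

We first show that, for every test column $x$,
$$\mathbb E[\text{cells read in }x]\ge\frac\ell2\,\Pr[\text{a flaw is found in }x].\tag{2}$$
Condition on $y$ and on the flaws of all other columns. If $y=x$, there is nothing to prove. Otherwise, until it finds the flaw of $x$, the learner behaves as it would if $x$ were clean. Suppose that it would then read $a$ of the last $\ell$ cells of $x$. It finds the flaw with probability $a/\ell$, and it reads the $i$-th of those cells with probability at least $1-(i-1)/\ell$. Summing over $i\le a$ gives at least $a/2$, which proves (2).

We next count the flaws found in the pool. Fix the flaw positions and run the learner on the table in which nothing has been erased. While two pool flaws remain unfound, its observations agree with two pool tasks that have different clean columns. By Lemma 7, no tree is acceptable for both, so the learner cannot stop. It therefore finds $c-1$ pool flaws, say in columns $x_1,\dots,x_{c-1}$ in this order. Let $x_c$ be the remaining pool column.

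If $y=x_i$, the run on the actual task agrees with this run until it reads the erased cell, so it finds at least $i-1$ pool flaws. Since $y$ is uniform and independent of the order, the learner finds at least $(c-1)/2\ge c/4$ pool flaws in expectation.

Now sum (2) over the hidden and pool columns and average over the learner's coins. This shows that $C_\tau-\frac\ell2Z_\tau$ is at least $\ell c/8$ on average over the random task. Fix a task for which it is at least $\ell c/8$, and continue to the next one. ∎

## 6 Discussion and Open Problems

For trees of constant depth, we have determined the cost of agnostic lifelong learning up to constant factors, both with and without randomness. A randomized learner pays $O(SK)$ for each unrelated task, which is the same order as its cost for a related one. A deterministic learner can pay a factor of order $\sqrt{N/K}$ more in total. Theorem 5 shows that this difference is caused by impostors.

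The separation concerns worst-case samples, as allowed by Problem Setup 1. If the examples are drawn at random out of the adversary's sight, a deterministic learner may be able to extract its coins from the data.

Several questions remain. We do not know whether the factor $2^{-b/2}$ in Theorem 6 is tight for intermediate $b$, or how to construct the seeds of Theorem 4 explicitly. For trees of growing depth, our bounds are up to a factor of $d$ apart, and any pair with smaller $w$ would improve Theorem 1 directly. It would also be useful to know how audits should be allocated when features have different prices.

## A The Deterministic Baseline

For completeness, we derive the deterministic upper bound of Table 1 for all $r$. The protocol and the argument are those of [1, Theorem 10].

Fix an integer $c\ge1$ and start with $R$ empty. On each task, call UseRep$(R)$. If it fails, learn the target $g$ from scratch and add ImproveRep$(R,g)$ to $R$. After $K+c$ failures, empty $R$ and begin a new phase.

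Each failure on a good task increases $\kappa$, so a phase contains at most $K$ such failures. Every completed phase therefore contains at least $c$ bad tasks, and there are at most $1+r/c$ phases. The cost is at most
$$Sm\big(w(K+c)+e\big)+SKN(1+r/c).$$
For trees of constant depth, $w$ and $e$ are constants by Lemma 3. Taking $c=1+\lfloor\sqrt{rKN/m}\rfloor$ gives $O(S(KN+Km+\sqrt{rKNm}))$.
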